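# Beyond Spherical Worlds: The Optimal Spectral Separation for JEPAs Tends to Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Nicollier et al. (2026) showed that a distribution-matched Joint-Embedding Predictive Architecture (JEPA) linearly recovers every *linearly admissible* latent world. Their approximate-recovery bound improves with the ratio $\lambda_{\rm nl}/\lambda$ between the first nonlinear eigenvalue and the linear one. In $\mathbb R^d$ this ratio is $2$ for the Gaussian and $2+2/(d-1)$ for the sphere, so the spherical advantage disappears as $d$ grows. We prove that the best ratio over all admissible worlds in $\mathbb R^d$ converges to exactly $3$. For the lower bound, we construct for every large $d$ a smooth embedded minimal surface in $\mathbb S^{d-1}$ whose first eigenspace consists exactly of the coordinates and whose ratio is at least $3-O(1/d)$. For the upper bound, we show that worlds of intrinsic dimension $m$ have ratio at most $2+2/m+o(1)$, where the known universal eigenvalue inequalities give $2+4/m$. At positive-pair correlation $\rho$ and large width, latent geometry can therefore improve the Gaussian recovery coefficient by the factor $1+\rho$, and by no more.

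## 1 Introduction

A distribution-matched JEPA aligns positive pairs while holding the law of its representation fixed. Klindt et al. (2026) proved that this recovers Gaussian latent variables up to an orthogonal map. Nicollier et al. (2026) extended the guarantee to a class of embedded manifolds, which they call linearly admissible. They also found that the sphere has a better approximate-recovery bound than the Gaussian, by an amount that vanishes as the ambient dimension grows. Among closed hypersurfaces, they proved that no other world beats the Gaussian.

This leaves higher codimension open. Can any world keep an advantage when the representation is wide, and how large can that advantage be?

Examples are hard to find. A world that beats the Gaussian must be a minimal submanifold of a sphere, embedded by its entire first eigenspace. Products do not help, because multiplying coordinates of two factors gives a mode at $2\lambda$. Worlds of growing intrinsic dimension and centrally symmetric worlds also lose their advantage (Proposition 4.1).

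Our contributions are:

- We construct admissible surfaces in every sufficiently large ambient dimension with $\lambda_{\rm nl}/\lambda\ge 3-O(1/d)$.
- We prove that, as $d\to\infty$, no world of intrinsic dimension $m$ does asymptotically better than the sphere $\mathbb S^m$ does in its own ambient space.
- We deduce the exact large-width limit of the best recovery coefficient, and show that only surfaces approach it.

## 2 Related Work

**Identifiability of JEPAs.** The World–Learner formulation and the Gaussian stability bound are due to Klindt et al. (2026). Linear admissibility, the general stability bound and the radial obstruction are due to Nicollier et al. (2026). We keep their framework and optimize over worlds.

**Universal eigenvalue inequalities.** The Yang-type inequality for minimal submanifolds of spheres (Cheng and Yang, 2005; El Soufi et al., 2009) implies $\lambda_{\rm nl}\le(2m+4)d/(d+1)$ in the unit sphere. The same threshold appears in the recent volume estimates of Wang and Xie (2026). Spheres and the Veronese surface attain it. We show that $2m+4$ can be replaced by $2m+2$ when the first eigenvalue has large multiplicity. The additional input is positivity of the heat semigroup.

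**Minimal surfaces from eigenvalue optimization.** Nadirashvili (1996) related extremal metrics to minimal surfaces. Karpukhin et al. (2024, 2026) developed equivariant maximization and used it to obtain embedded surfaces in $\mathbb S^3$ and $\mathbb S^4$. Vinokurov (2025) studies equivariant maximization in a conformal class, and Ros (2026) obtains immersions by first eigenfunctions of highly symmetric Riemann surfaces. Our construction follows this maximization principle, with reflection groups of unbounded rank. We know of no earlier construction that gives embeddedness, the exact multiplicity and a uniform gap in arbitrarily high codimension.

**Borrowed tools.** Assembling a surface by reflecting a disc goes back to Lawson (1970) and Karcher et al. (1988). Our injectivity proof adapts Radó's nodal-line argument. Controlling an area measure in the dual of $H^1$ by an eigenvalue deficit is an idea of Karpukhin et al. (2021).

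## 3 The World and the Learner

### 3.1 The World

Let $\mathcal M\subseteq\mathbb R^d$ be a connected, properly embedded manifold without boundary, of dimension $m\geq1$. It carries a smooth positive probability density $p$ with mean $0$ and covariance $c_pI_d$. A positive pair $(Z,Z')$ consists of the states at times $0$ and $t$ of the stationary diffusion generated by
$$D_p=\Delta_{\mathcal M}+\langle\nabla\log p,\nabla\,\cdot\,\rangle .$$
We assume that $-D_p$ is self-adjoint with discrete spectrum.

**Definition 3.1** (Nicollier et al., 2026). The world is *linearly admissible at scale* $\lambda$ if:

1. $p(z)\propto e^{-\lambda|z|^2/2}$;
2. $\Delta_{\mathcal M}z=-\lambda z^\perp$, where $z^\perp$ is the normal part of $z$;
3. the coordinates span the first nonconstant eigenspace of $-D_p$, with eigenvalue $\lambda$.

Let $\lambda_{\rm nl}$ be the next distinct eigenvalue. Define the *separation* and its optimum by
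$$\gamma(\mathcal M)=\lambda_{\rm nl}/\lambda,\qquad \gamma_d=\sup\{\gamma(\mathcal M):\mathcal M\subseteq\mathbb R^d\text{ linearly admissible}\}.$$

The radial obstruction of Nicollier et al. states that $\gamma>2$ forces $|z|^2=m/\lambda$ on $\mathcal M$. After rescaling, such a world is a closed minimal submanifold of the unit sphere, with $p$ uniform, $\lambda=m$ and $c_p=1/d$. We call an admissible world of this form *normalized*.

### 3.2 The Learner

The learner chooses $h:\mathcal M\to\mathcal M$ with $h_\#p=p$ to minimize $\mathbb E|h(Z')-h(Z)|^2$. Put $\rho=e^{-\lambda t}$. Nicollier et al. prove that if the loss of $h$ exceeds the minimum by at most $\varepsilon$, then
$$\min_A\|h-Az\|_{L^2(p)}^2\le\kappa_\rho(\mathcal M)\,\varepsilon,\qquad \kappa_\rho(\mathcal M)=\frac1{2(\rho-\rho^{\gamma(\mathcal M)})}.\tag{1}$$
As they do, we compare worlds at equal $\rho$.

## 4 Main Results

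We first record where a lasting advantage cannot occur. Part (i) is the known inequality discussed in Section 2.

**Proposition 4.1** (Elementary obstructions). *Let $\mathcal M^m\subseteq\mathbb R^d$ be admissible with $\gamma>2$.*

*(i) $\gamma\le(2+4/m)\,d/(d+1)$.*

*(ii) If all third moments of $p$ vanish, then $\gamma\le2+2/(d-1)$.*

A family that stays ahead of the Gaussian must thus be skewed and have bounded intrinsic dimension.

**Worlds with a lasting advantage.** Such a family exists.

**Theorem 4.2** (Simplex worlds). *There are absolute constants $C$ and $d_0$ such that, for every $d\ge d_0$, the unit sphere $\mathbb S^{d-1}$ contains a smooth, closed, connected, embedded minimal surface $\mathcal M_d$ with the following properties:*

1. *It is invariant under the symmetry group of a regular simplex inscribed in the sphere.*
2. *Its first nonzero Laplace eigenvalue is $2$, with multiplicity exactly $d$.*
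3. *Its next eigenvalue is at least $6-C/d$.*

*With the uniform measure, $\mathcal M_d$ is centered, isotropic and linearly admissible, and $\gamma(\mathcal M_d)\ge3-C/d$.*

**The matching obstruction.** For surfaces, Proposition 4.1 still allows separations close to $4$. The next result rules this out at large width. It assumes nothing about curvature, volume, topology or symmetry.

**Theorem 4.3** (Large-multiplicity bound). *Fix $m$. Along any sequence of admissible worlds of intrinsic dimension $m$ and ambient dimension $d\to\infty$,*
$$\limsup\gamma\le2+\frac2m .$$

**The optimal guarantee.** The two theorems determine the limit.

**Corollary 4.4** (Optimal separation). *For every $\rho\in(0,1)$,*
$$\lim_{d\to\infty}\gamma_d=3,\qquad \lim_{d\to\infty}\ \inf_{\mathcal M\subseteq\mathbb R^d\ \mathrm{admissible}}\kappa_\rho(\mathcal M)=\frac1{2(\rho-\rho^3)} .$$
*In any sequence of admissible worlds with $d\to\infty$ and $\gamma\to3$, all but finitely many are surfaces.*

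*Proof.* A normalized world with $m=1$ is a great circle, so $d=2$. For $m\ge6$, Proposition 4.1 gives $\gamma\le8/3$. Theorem 4.3 gives the asymptotic bound $8/3$ for $m=3,4,5$, and $3$ for $m=2$. Theorem 4.2 gives the lower bound. ∎

The bound $3$ holds only in the limit: the Veronese surface in $\mathbb R^5$ has $\gamma=10/3$.

## 5 Why the Sphere Is Not Optimal

Our surfaces smooth out a multiple copy of the two-dimensional skeleton of a spherical simplex. For large $d$, a point of this skeleton is approximately a nonnegative unit vector with three nonzero entries. When one entry reaches zero, the diffusion replaces its index by a random new one.

This picture explains the number $3$. Each face is nearly an octant of $\mathbb S^2$. There a coordinate has eigenvalue $2$, and a product of two distinct coordinates has eigenvalue $6$. Adding vertices creates more coordinates without changing these two numbers. The proof of Theorem 4.3 finds a related structure in every competitor: the part of its first eigenspace that is localized has a basis of functions with asymptotically disjoint supports.

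At $\rho=0.95$, the value used by Nicollier et al., the coefficients are:

| World | $\gamma$ | $\kappa_\rho$ |
|---|---|---|
| Gaussian, any $d$ | $2$ | $10.53$ |
| Sphere, $d=128$ | $2.016$ | $10.37$ |
| Best world, $d\to\infty$ | $3$ | $5.40$ |

The proof of (1) uses only the mean and covariance of $h$. For learners $h:\mathcal M\to\mathbb R^d$ constrained only by these moments, $\kappa_\rho$ is the exact constant. Equality holds when $z_1$ is replaced by $z_1\cos\theta+\sqrt{c_p}\,\phi\sin\theta$, with $\phi$ a unit eigenfunction at $\lambda_{\rm nl}$. For such learners, Corollary 4.4 limits every possible analysis. Under exact distribution matching it limits the guarantee (1). We do not exclude a smaller constant obtained from higher moments of $h$.

## 6 Conclusion

At large width, the best admissible geometry moves the first nonlinear mode from $2\lambda$ to $3\lambda$, whereas spheres leave it asymptotically at $2\lambda$. Our surfaces are obtained variationally, and we make no claim about their convenience as training targets. We leave open the rate in Theorem 4.3, and whether smooth worlds attain its bound for $m\ge3$.

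## A Proofs of the Upper Bounds

Throughout this appendix the world is normalized, and $\Lambda=\lambda_{\rm nl}>2m$. Let $\Pi_x$ be the orthogonal projection onto $\mathbb Rx\oplus T_x\mathcal M$. Matrices carry the Frobenius inner product. Since $\Delta z=-mz$,
$$-\Delta(zz^\top)=2m\,zz^\top-2(\Pi-zz^\top).\tag{2}$$

### A.1 Proof of Proposition 4.1

Expand $zz^\top$ in eigenfunctions of $-\Delta$. The squared $L^2(p)$ norms of its components form a probability measure $\beta$ on $\{0,m\}\cup[\Lambda,\infty)$, with $\beta\{0\}=1/d$.

The matrices $zz^\top$ and $\Pi-zz^\top$ are orthogonal, with squared norms $1$ and $m$. By (2), $\beta$ has mean $2m$ and second moment $4m^2+4m$. Hence
$$\frac{m\Lambda}d\le\int(s-m)(s-\Lambda)\,d\beta(s)=m(2m+4-\Lambda),$$
which is (i). If the third moments vanish, then $\beta\{m\}=0$. Thus $2m\ge\Lambda(1-1/d)$, which is (ii). ∎

### A.2 Two operators on quadratic forms

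Let $\nu=d\cdot p$, a measure of mass $d$. The map $a\mapsto\langle a,z\rangle$ is an isometry from $\mathbb R^d$ onto the first eigenspace $E_1\subset L^2(\nu)$, and we identify the two. If $f=\langle a,z\rangle$, then pointwise
$$f^2+|\nabla f|^2=|\Pi a|^2\le\|f\|_2^2 .\tag{3}$$
Integrating the equality gives $\int\Pi\,d\nu=(m+1)I$.

For a symmetric matrix $A$, let $RA=\langle A,zz^\top\rangle\in L^2(\nu)$. Then $R^*\varphi=\int\varphi\,zz^\top d\nu$. Also $\|R\|\le1$, because $|RA|\le|Az|$. Define the self-adjoint operators
$$G=R^*R,\qquad B=R^*\big(m+1+\tfrac12\Delta\big)R .$$
We have $0\le G\le I$. By (2), $BA=R^*\langle A,\Pi\rangle$. The bound $\langle A,\Pi\rangle^2\le(m+1)\|A\Pi\|^2$ then gives $\|B\|\le m+1$.

For any operator $\Psi$ on symmetric matrices,
$$\operatorname{tr}(\Psi G)=\int\langle\Psi(xx^\top),xx^\top\rangle\,d\nu(x),\qquad \operatorname{tr}(\Psi B)=\int\langle\Psi(xx^\top),\Pi_x\rangle\,d\nu(x).\tag{4}$$
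In particular, $\operatorname{tr}G=\operatorname{tr}B=d$.

**Lemma A.1.** *Fix $m$ and an integer $k\ge1$, and put $c=1+m/3$. Along any sequence of such worlds with $d\to\infty$, uniformly in $x\in\mathcal M$,*
$$\|(B-cG)(xx^\top)\|=o(1),\qquad\langle(I-G)^k(xx^\top),\Pi_x\rangle\ge-o(1).$$

*Proof.* Index the worlds by $n$, and choose arbitrary points $x_n$ and a free ultrafilter. It suffices to prove both claims for limits along this ultrafilter, and all limits below are taken along it.

Let $\mathcal H$ be the ultraproduct of the spaces $L^2(\nu_n)$, that is, bounded sequences modulo those whose norm tends to zero. It is a Hilbert space, and a Banach lattice under termwise operations. A bounded sequence of operators acts on it, with norm equal to the limit of the norms.

Let $\mathcal H_0$ be the closure of the set of classes with a representative that is also bounded in $L^1$. This is a closed sublattice. Let $Q$ be the orthogonal projection on $\mathcal H$ induced by the projections onto $E_1$.

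*Step 1: $F=Q\mathcal H_0$ is a closed sublattice of $\mathcal H_0$.* The projection of $f_n$ onto the constants has norm at most $\|f_n\|_1/\sqrt{d_n}$. It therefore vanishes on $\mathcal H_0$. Since $\Lambda>2m$,
$$\|e^{mt}e^{t\Delta}f-Qf\|\le e^{-mt}\|f\|\qquad(f\in\mathcal H_0,\ t>0).$$
The heat semigroup is positive and contracts $L^1$. Letting $t\to\infty$ shows that $Q$ maps $\mathcal H_0$ into itself and is positive there.

For $f\in F$ we get $|f|=|Qf|\le Q|f|$. As $Q$ is a contraction, this forces $Q|f|=|f|$.

*Step 2: $F$ has an orthonormal basis of pairwise disjoint elements.* Represent each element of $F$ by a sequence in $E_1$. By (3), these functions and their gradients are uniformly bounded. The quantity $s(f)=\lim\int f_n^4\,d\nu_n$ is well defined and at most $\|f\|^4$.

If $f,g\in F$ are disjoint, meaning $|f|\wedge|g|=0$, then
$$\lim\int|f_ng_n|\,d\nu_n=\langle|f|\wedge|g|,\,|f|\vee|g|\rangle=0.\tag{5}$$
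So both $\|\cdot\|^2$ and $s$ are additive on disjoint elements.

A Banach lattice whose squared norm is additive on disjoint elements is lattice-isometric to an $L^2$ space (Lindenstrauss and Tzafriri, 1979, Theorem 1.b.2). Let $(e_i)$ be the normalized atoms of $F$, and let $f\in F$ be orthogonal to all of them. Then $f$ lives on the nonatomic part. For every $N$ it splits into $N$ disjoint pieces of equal norm, so $s(f)\le\|f\|^4/N$. Thus $s(f)=0$.

A sequence bounded in $L^1$ and $L^2$ is bounded in $L^{4/3}$. Hölder's inequality now gives $f\perp\mathcal H_0$, so $f=0$.

*Step 3: localized matrices are diagonal.* Let $\mathcal S$ be the ultraproduct of the spaces of symmetric matrices with the Frobenius norm. Let $\mathcal A\subset\mathcal S$ be the closed span of the orthonormal family $e_ie_i^\top$. We claim that $R^*\varphi\in\mathcal A$ whenever $\|\varphi_n\|_1$ and $\|\varphi_n\|_\infty$ are bounded by a constant $L$.

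The matrix $R^*\varphi_n$ is the compression to $E_1$ of multiplication by $\varphi_n$. Its trace norm is at most $L$.

By Cauchy–Schwarz, multiplication by $\varphi$ maps $\mathcal H$ into $\mathcal H_0$. The self-adjoint operator $Q\varphi Q$ therefore has range in $F$ and vanishes on $F^\perp$. By (5), it is diagonal in the basis $(e_i)$, with entries $\alpha_i=\lim\int\varphi e_i^2\,d\nu$.

For a finite set $J$ we have $\sum_{i\in J}e_i^2\le1+o(1)$ uniformly on $\mathcal M$. Hence $\sum_i|\alpha_i|\le L$. In the limit, the difference $R^*\varphi-\sum_{i\in J}\alpha_ie_ie_i^\top$ has trace norm at most $2L$ and operator norm $\sup_{i\notin J}|\alpha_i|$. Its squared Frobenius norm is at most the product of the two. Enlarging $J$ proves the claim.

*Step 4: computing $G$ and $B$.* For a sequence of unit vectors $a$, Step 3 applies to
$$G(aa^\top)=R^*\big(\langle a,z\rangle^2\big),\qquad B(aa^\top)=R^*\big(|\Pi a|^2\big).$$
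Both therefore lie in $\mathcal A$.

Put $s_i=s(e_i)\in[0,1]$. For $e\in E_1$, integration by parts gives $3\int e^2|\nabla e|^2=m\int e^4$. Together with (3) and (5), this yields
$$\langle G(e_ie_i^\top),e_je_j^\top\rangle=\lim\int e_i^2e_j^2\,d\nu=s_i\delta_{ij},$$
$$\langle B(e_ie_i^\top),e_je_j^\top\rangle=\lim\int\big[(m+1)e_i^2e_j^2-2e_ie_j\nabla e_i\cdot\nabla e_j\big]d\nu=c\,s_i\delta_{ij}.$$
So $e_ie_i^\top$ is an eigenvector of $G$ and $B$, with eigenvalues $s_i$ and $cs_i$.

Let $\xi_i=\lim\langle x_n,e_{i,n}\rangle$. By self-adjointness,
$$G(xx^\top)=\sum_is_i\xi_i^2\,e_ie_i^\top,\qquad B(xx^\top)=c\,G(xx^\top).$$
This proves the first claim of the lemma. It also gives
$$(I-G)^k(xx^\top)=xx^\top-\sum_i\big(1-(1-s_i)^k\big)\xi_i^2\,e_ie_i^\top.$$
The inner product of this with $\Pi_x$ is at least $1-\sum_i\xi_i^2$, which is nonnegative by Bessel's inequality. ∎

### A.3 Proof of Theorem 4.3

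Suppose that $\Lambda\ge2m+2+\delta$ along a sequence of normalized worlds with $d\to\infty$, for some $\delta>0$. Fix $k$ and set
$$g_k=d^{-1}\operatorname{tr}\big((I-G)^kG\big),\qquad b_k=d^{-1}\operatorname{tr}\big((I-G)^kB\big).$$
By (4) and Lemma A.1, $b_k\ge-o(1)$.

Write $I-(I-G)^k=G\psi(G)$ with $\psi$ a polynomial. By (4) and Lemma A.1 again,
$$(1-b_k)-c(1-g_k)=d^{-1}\operatorname{tr}\big(\psi(G)(B-cG)G\big)=o(1).$$
Hence $g_k\ge m/(m+3)-o(1)$.

Let $Q_{\le}$ be the projection onto the span of the constants and $E_1$. Apply $\int|\nabla f|^2\ge\Lambda(\|f\|^2-\|Q_\le f\|^2)$ to $f=RA$. This gives the operator inequality
$$(\Lambda-2m-2)G+2B\le\Lambda R^*Q_\le R .$$
Take its trace against $(I-G)^k\ge0$. The projection $Q_\le$ has rank $d+1$, and
$$\|R(I-G)^kR^*\|\le\max_{0\le s\le1}s(1-s)^k\le\frac1{k+1}.$$
Therefore
$$\delta g_k+2b_k\le\frac{\Lambda(d+1)}{d(k+1)} .$$
Proposition 4.1 gives $\Lambda\le2m+4$. Letting $d\to\infty$, we obtain $\delta m/(m+3)\le(2m+4)/(k+1)$. This is false for large $k$. ∎

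## B Construction of the Simplex Worlds

We reflect a triangle to form a closed surface and map it harmonically into the sphere. Maximizing the energy over the reflection pattern makes the map conformal. We then prove that it is an embedding and estimate its spectrum. Notation in this appendix is independent of Appendix A.

### B.1 Patterns and surfaces

Let $n=d+1$ be large. The symmetric group $W=\mathfrak S_n$ is generated by the transpositions $s_i=(i\ \ i{+}1)$. It acts irreducibly on $V=\{x\in\mathbb R^n:\sum x_j=0\}\cong\mathbb R^d$. For $1\le i<n$ put
$$y_i(x)=x_i-x_{i+1},\qquad\sigma_i(x)=x_1+\dots+x_i .$$
Let $(\omega_i)$ be the basis of $V$ dual to $(y_i)$.

The cone $\mathcal C=\{x\in V:y_i(x)\ge0\text{ for all }i\}$ meets every orbit exactly once. We use three facts about it.

- **(C1)** Nonzero $x,x'\in\mathcal C$ satisfy $\langle x,x'\rangle>0$, because $n\langle x,x'\rangle=\sum_{i<j}(x_i-x_j)(x_i'-x_j')$.
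- **(C2)** For nonzero $x\in\mathcal C$ and $w\in W$, we have $\sigma_i(x)>0$ and $\sigma_i(wx)\le\sigma_i(x)$.
- **(C3)** Let $P$ be the nearest-point projection onto $\mathcal C$. As for any closed convex cone, $Px\perp x-Px$, and $x\mapsto(Px,x-Px)$ is $1$-Lipschitz. Moreover, $y_i(x)=0$ implies $y_i(Px)=0$. Otherwise, averaging entries $i$ and $i+1$ of $Px$ would give a closer point of $\mathcal C$.

Consider the totally geodesic spherical triangle
$$\Omega=\{x\in\mathcal C:|x|=1,\ x_4=\dots=x_n\},$$
with sides $S_j=\Omega\cap\{y_j=0\}$ for $j=1,2,3$. Write $\iota:\Omega\to V$ for the inclusion, $dA$ for area, and $\mathcal D(v)=\int_\Omega|\nabla v|^2dA$.

A *pattern* $\tau$ divides $S_3$ into finitely many closed arcs with labels in $\{3,\dots,n-1\}$, adjacent arcs having different labels. The sides $S_1$ and $S_2$ have labels $1$ and $2$. Let $\Gamma_i$ be the union of the arcs labelled $i$. The pattern is *complete* if every label occurs. Define
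$$H_\tau=\{v\in H^1(\Omega;V):y_i(v)=0\text{ on }\Gamma_i\text{ for all }i\},$$
$$E(\tau)=\min\{\mathcal D(v):v\in H_\tau,\ v\in\mathcal C\text{ and }|v|=1\text{ a.e.}\}.$$
The minimum exists by the direct method. Since $\iota$ is a competitor, $E(\tau)\le2|\Omega|$. If label $i$ is missing, the constant $\omega_i/|\omega_i|$ shows that $E(\tau)=0$.

Define $H_\infty$ in the same way, with $\Gamma_i=S_3$ for all $i\ge3$.

We have $\Delta\iota=-2\iota$. The inward conormals of the three sides are positive multiples of $e_1-e_2$, $e_2-e_3$ and $e_3-\frac1{n-3}\sum_{j\ge4}e_j$. For $v\in H_\tau$, Green's formula gives
$$\int_\Omega\big(\nabla\iota\cdot\nabla v-2\langle\iota,v\rangle\big)dA=-\sum_{i=3}^{n-1}c_i\int_{S_3}y_i(v),\tag{6}$$
where $c_i>0$ is proportional to $n-i$. The right side vanishes for $v\in H_\infty$.

For $x\in\Omega$, let $W_x$ be generated by the $s_i$ with $x\in\Gamma_i$. For a complete pattern, set
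$$X_\tau=(W\times\Omega)/\!\sim,\qquad(w,x)\sim(w',x)\iff w^{-1}w'\in W_x .$$
This is a closed connected surface, tiled by copies of $\Omega$. At each vertex, $2k$ copies meet, where $k\in\{2,3\}$ is the order of the product of the two generators there.

Give $X_\tau$ the conformal structure of $\Omega$, extended across edges by reflection. At a vertex, map a neighbourhood in $\Omega$ conformally to a half-disc and take the $k$-th root. In these charts $W_x$ acts as a linear reflection group.

Elements of $H^1(X_\tau)$ are tuples $(f_w)\in H^1(\Omega)^W$ with $f_w=f_{ws_i}$ on $\Gamma_i$. Elements $v\in H_\tau$ correspond to equivariant $H^1$ maps, through $v[w,x]=w\,v(x)$.

### B.2 The harmonic map

**Lemma B.1.** *Let $H$ be $H_\infty$, or $H_\tau$ with $\tau$ complete. Let $\mu$ be a measure equivalent to area such that $H$ embeds compactly in $L^2(\mu)$. Suppose that $u\in H$ takes values in $\mathcal C\setminus\{0\}$ and satisfies*
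$$\int\nabla u\cdot\nabla v\,dA=\int\langle u,v\rangle\,d\mu\qquad(v\in H).$$
*Then $\mathcal D(v)\ge\int|v|^2d\mu$ on $H$. The equality cases form a linear space preserved by $P$.*

*Proof.* Let $v$ be a lowest eigenfunction of $\mathcal D$ on $H$, relative to $\mu$. By (C3), $Pv$ and $v-Pv$ lie in $H$. Their squared norms add up to that of $v$, and their energies add up to at most $\mathcal D(v)$. Hence $Pv$ also lies in the lowest eigenspace.

If $Pv=P(-v)=0$, then $v\perp\mathcal C$ pointwise, so $v=0$. After a sign change we may thus assume $Pv\ne0$. By (C1), $Pv$ is not orthogonal to the eigenfunction $u$. The lowest eigenvalue is therefore $1$. ∎

**Lemma B.2.** *For a complete pattern, the minimizer $u$ of $E(\tau)$ is unique. It extends to an analytic harmonic map from $X_\tau$ to the unit sphere of $V$, and*
$$\mathcal D(v)\ge\int_\Omega|\nabla u|^2|v|^2dA\qquad(v\in H_\tau).\tag{7}$$

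*Proof.* For bounded $\varphi\in H_\tau$, put $u_\epsilon=(u+\epsilon\varphi)/|u+\epsilon\varphi|$. Its distance to $\mathcal C$ is uniformly $O(\epsilon)$, so $|Pu_\epsilon|^2=1-O(\epsilon^2)$. The competitor $Pu_\epsilon/|Pu_\epsilon|$ gives
$$\mathcal D(u)\le(1+O(\epsilon^2))\,\mathcal D(u_\epsilon).$$
So the first variation vanishes. Averaging test maps over $W$ shows that $u$ is weakly harmonic on $X_\tau$.

Weakly harmonic maps from surfaces to spheres are smooth (Hélein, 2002), hence analytic in conformal charts. The map $u$ is nonconstant because $\tau$ is complete. Lemma B.1 applies with $d\mu=|\nabla u|^2dA$, which has a smooth density on $X_\tau$, and gives (7).

Suppose that a nonzero equality case $v$ of (7) is orthogonal to $u$ in $L^2(\mu)$. As before, assume $Pv\ne0$. Then $Pv$ is an analytic equivariant solution of $\Delta f+|\nabla u|^2f=0$. Its image spans $V$ by irreducibility, so each $y_i(Pv)$ is nonzero almost everywhere.

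Thus $Pv$ lies in the interior of $\mathcal C$ almost everywhere on $\Omega$. This forces $v=Pv$, contradicting (C1). The equality space is therefore $\mathbb Ru$. Any other minimizer is an equality case, so it equals $u$. ∎

### B.3 Maximizing over patterns

**Lemma B.3.** *Among patterns with at most $N$ arcs on $S_3$, some pattern $\tau_N$ maximizes $E$. Moreover, $E(\tau_N)\to2|\Omega|$ as $N\to\infty$.*

*Proof.* Take a maximizing sequence $\tau^k$ with a fixed sequence of labels and convergent endpoints. Delete the collapsed arcs and merge equal neighbours to obtain a pattern $\tau$. Let $u$ minimize $E(\tau)$.

Let $\chi:\Omega\to[0,1]$ be Lipschitz and vanish near the limiting endpoints. Then $v=\chi u+(1-\chi)\iota$ lies in $H_{\tau^k}$ for large $k$. It takes values in $\mathcal C$, and $|v|^2\ge1/2$ by (C1). Hence $\limsup E(\tau^k)\le\mathcal D(v/|v|)$.

Logarithmic cutoffs let $\chi\to1$ in $H^1$, and then $v/|v|\to u$ in $H^1$. So $\tau$ is a maximizer.

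For the limit, divide $S_3$ into $k(n-3)$ equal arcs labelled cyclically. Along a subsequence, the minimizers converge weakly in $H^1$ to a unit-vector map $u$, and their traces converge in $L^2$. For $i\ge3$, the indicator of $\Gamma_i$ converges weak-$*$ to $1/(n-3)$ on $S_3$. Thus $u\in H_\infty$.

By (6), Lemma B.1 applies to $\iota\in H_\infty$ with $d\mu=2\,dA$. It gives $\mathcal D(u)\ge2|\Omega|$. The claim follows from lower semicontinuity, since $E(\tau_N)$ is nondecreasing. ∎

From now on $N$ is large enough that $E(\tau_N)>0$, so $\tau_N$ is complete. Let $u=u_N$ be its minimizer.

**Lemma B.4.** *The map $u$ is weakly conformal.*

*Proof.* Identify $\Omega$ conformally with the closed unit disc, with coordinate $\zeta$. Let $Y$ be a smooth vector field, tangent to the boundary and zero at the three corners of $\Omega$. Its flow $\phi_s$ moves $\tau_N$ to patterns $\tau(s)$ with the same number of arcs.

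A change of variables gives, uniformly on bounded subsets of $H^1$,
$$\mathcal D(v\circ\phi_s^{-1})=\mathcal D(v)+s\,b_Y(v)+O(s^2),\qquad b_Y(v)=-8\operatorname{Re}\int(v_\zeta\cdot v_\zeta)\,\partial_{\bar\zeta}Y ,$$
where the dot is complex bilinear.

Let $v_s$ be the minimizer for $\tau(s)$ composed with $\phi_s$. It is a competitor for $\tau_N$, so
$$E(\tau_N)\ge E(\tau(s))=\mathcal D(v_s)+s\,b_Y(v_s)+O(s^2)\ge E(\tau_N)+s\,b_Y(v_s)+O(s^2).$$
It follows that $\mathcal D(v_s)\to E(\tau_N)$ as $s\to0$. By uniqueness, $v_s\to u$ strongly in $H^1$. Using both signs of $s$, we get $b_Y(u)=0$.

Infinitesimal automorphisms of the disc are holomorphic and take arbitrary tangent values at three boundary points. Hence $b_Y(u)=0$ for every smooth tangent $Y$.

For smooth $g$ with compact support in the open disc, the field
$$Y(\zeta)=\frac1\pi\int\Big(\frac{g(\eta)}{\zeta-\eta}-\frac{\zeta^3\,\overline{g(\eta)}}{1-\bar\eta\zeta}\Big)d^2\eta$$
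is tangent to the boundary and satisfies $\partial_{\bar\zeta}Y=g$. Therefore $u_\zeta\cdot u_\zeta=0$. ∎

### B.4 Embeddedness

**Lemma B.5.** *The map $u:X_{\tau_N}\to V$ is an embedding.*

*Proof.* For a nonzero linear form $\ell$ on $V$, the function $\ell(u)$ is analytic and solves $\Delta f+|\nabla u|^2f=0$. It is not identically zero, by irreducibility. The strong maximum principle gives:

$(*)$ If $\ell(u)\ge0$ near a point of $X_{\tau_N}$, then $\ell(u)>0$ at that point.

*Step 1: the walls.* Let $x\in\Omega\setminus\Gamma_i$. Then $W_x$ preserves $\{1,\dots,i\}$, so $y_i(wu)\ge0$ on $\Omega$ for all $w\in W_x$. By $(*)$, $y_i(u(x))>0$. Thus $y_i(u)$ vanishes in $\Omega$ exactly on $\Gamma_i$, and the stabilizer of $u(x)$ is $W_x$ for every $x\in\Omega$.

Now let $x\in\Gamma_i$. In the chart at $x$, take the half-disc bounded by the mirror of $s_i$ on the side of $\Omega$. It is covered by the copies $w\Omega$ with:

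- $w=1$, if $x$ is not a vertex;
- $w\in\{1,s_j\}$, if the second label $j$ at $x$ satisfies $|i-j|\ge2$;
- $w\in\{1,s_j,s_js_i\}$, if $|i-j|=1$.

On these copies, $y_i(wu)$ equals $y_i(u)$, $y_i(u)+y_j(u)$ or $y_j(u)$. It is therefore nonnegative on the half-disc. Hopf's lemma gives $du(x)\ne0$.

*Step 2: nodal domains reach prescribed sides.* Let $f=\sum_{j=1}^3a_j\sigma_j(u)$ have coefficients of both signs. We claim that every component $U$ of $\{f>0\}\subset\Omega$ meets some $S_j$ with $a_j<0$.

Write $f=f_+-f_-$, separating the coefficients by sign. Both terms are positive by (C2). The ratio $f_+/f_-$ attains its maximum $r>1$ over $\overline U$ at a point $x\in U$.

If the claim fails, $W_x$ fixes each $\sigma_j$ with $a_j<0$. By (C2), its elements can only decrease $f_+$. So $rf_--f_+\ge0$ near $x$ in $X_{\tau_N}$, with equality at $x$. This contradicts $(*)$.

*Step 3: the interior.* Define the planar map
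$$\Sigma=\frac{(\sigma_1,\sigma_2,\sigma_3)(u)}{(\sigma_1+\sigma_2+\sigma_3)(u)}\qquad\text{on }\Omega .$$
Suppose that $d\Sigma$ is singular at an interior point $x$. Then some nontrivial $f=\sum a_j\sigma_j(u)$ vanishes at $x$ together with its gradient. Its coefficients have both signs, by (C2). After a sign change, exactly one coefficient $a_j$ is negative. By Step 2, all positive components meet $S_j$, and all negative components meet the union of the other two sides.

The leading Taylor term of $f$ at $x$ is a harmonic polynomial of degree at least two. So there are four short segments from $x$ on which $f$ has alternating signs.

View $\Omega$ as a disc in a sphere. Outside it, draw a fan of arcs from one point to $S_j$, and a fan from another point to the other two sides. Choose the fans to meet only at the ends of $S_j$. Add to $\{f>0\}$ the arcs of the first fan that end in it. Do the same for $\{f<0\}$ with the second fan. This gives disjoint path-connected sets $U_+$ and $U_-$ that avoid $x$.

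The two positive segments close up to a Jordan curve in $U_+\cup\{x\}$. This curve separates the two negative segments, contradicting the connectedness of $U_-$. Hence $\Sigma$ is a local diffeomorphism in the interior.

*Step 4: the boundary.* Let $\{i,j,k\}=\{1,2,3\}$. We claim that $\sigma_i(u)/\sigma_j(u)$ increases strictly along $S_k$, traversed from $S_i$ to $S_j$.

Suppose first that it is not nondecreasing. Then some $f=\sigma_i(u)-r\sigma_j(u)$ with $r>0$ is positive at an interior point $x$ of $S_k$ and negative at a later one $x'$. By Step 2, $x$ connects to $S_j$ within $\{f>0\}$, and $x'$ connects to $S_i$ within $\{f<0\}$. The endpoints of these paths interlace on $\partial\Omega$. So the paths cross, which is impossible.

Suppose next that the ratio is constant on an arc. Then such an $f$ vanishes on part of an edge. The label of that edge is neither $i$ nor $j$, so $f$ is even across it. Its Cauchy data vanish there, so $f\equiv0$, which is again impossible.

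Thus $\Sigma$ is injective on each side. We have $y_1=2\sigma_1-\sigma_2$ and $y_2=2\sigma_2-\sigma_1-\sigma_3$. By Step 1, $\Sigma(x)$ therefore determines whether $x\in S_1$ and whether $x\in S_2$. Two boundary points with the same image must lie on a common side. So $\Sigma|_{\partial\Omega}$ is injective.

*Step 5: conclusion.* The Jacobian of $\Sigma$ has constant sign in the interior. By degree, each point inside the Jordan curve $\Sigma(\partial\Omega)$ has one preimage, and points outside have none. Since $\Sigma$ is open in the interior, no interior point maps to the curve. Thus $\Sigma$ is injective on $\Omega$, and so is $u$.

If $wu(x)=w'u(x')$, then $u(x)=u(x')$, because both lie in $\mathcal C$. Hence $x=x'$, and $w^{-1}w'\in W_x$ by Step 1. So $u$ is injective on $X_{\tau_N}$.

Finally, $du$ never vanishes, by Steps 1 and 3. By Lemma B.4, $u$ is an immersion. ∎

The image $M_N=u_N(X_{\tau_N})$ is therefore a closed, connected, embedded, $W$-invariant minimal surface in the unit sphere. Its area measure on each copy of $\Omega$ is $\mu_N/2$, where $d\mu_N=|\nabla u_N|^2dA$.

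### B.5 The limiting spectrum

Let $\mathcal F$ be the space of tuples $(f_w)\in H^1(\Omega)^W$ such that $f_w=f_{ws_i}$ on $S_i$ for $i=1,2$, and on all of $S_3$ for every $i\ge3$. Its Rayleigh quotient is $\sum_w\mathcal D(f_w)\big/\sum_w\int f_w^2\,dA$.

Number eigenvalues with multiplicity, starting from $\lambda_0=0$.

**Lemma B.6.** *For fixed $n$, $\ \liminf_{N\to\infty}\lambda_n(M_N)\ge\lambda_n(\mathcal F)$.*

*Proof.* Constants in this proof may depend on $n$. By (7), the form
$$q_N(v,v')=\int\nabla v\cdot\nabla v'\,dA-\int\langle v,v'\rangle\,d\mu_N$$
is nonnegative on $H_{\tau_N}$. By Lemma B.3, $\delta_N:=q_N(\iota,\iota)=2|\Omega|-E(\tau_N)\to0$. Cauchy–Schwarz gives $|q_N(\iota,v)|^2\le\delta_N\mathcal D(v)$.

Taking $v=f\iota$ yields
$$\Big|\int f\,d\mu_N-2\int f\,dA\Big|\le C\sqrt{\delta_N}\,\|f\|_{H^1(\Omega)}\qquad(f\in H^1(\Omega)).\tag{8}$$
If $f$ vanishes on $\Gamma_i$ for some $i\ge3$, we may also take $v=|f|\,\omega_i$. Using (6), and (8) applied to $|f|\langle\iota,\omega_i\rangle$, we obtain
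$$\int_{S_3}|f|\le C\sqrt{\delta_N}\,\|f\|_{H^1(\Omega)} .\tag{9}$$

Pass to a subsequence along which $\lambda_n(M_N)$ converges to its lower limit $L$, which we may assume finite. Take orthonormal eigenfunctions for $\lambda_0,\dots,\lambda_n$.

Their components on $\Omega$ have bounded energy, by conformal invariance, and bounded $\mu_N$-integrals. By (8) and the Poincaré inequality, they are bounded in $H^1(\Omega)$. Pass to weak limits. Applying (9) to $f_w-f_{ws_i}$ shows that the limits lie in $\mathcal F$.

It remains to check that no mass is lost. The inequality of Michael and Simon (1973), for a closed surface in Euclidean space with mean curvature vector $\vec H$, is
$$\|g\|_2\le C\int\big(|\nabla g|+|\vec H||g|\big).$$
Here $|\vec H|=2$. Taking $g=f^2$ shows that any fixed linear combination $f^N$ of our eigenfunctions is bounded in $L^4(M_N)$.

Let $f$ be the limit of $f^N$. For each $K>0$, (8) and Rellich's theorem give
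$$\tfrac12\int\min\{(f^N_w)^2,K\}\,d\mu_N\to\int\min\{f_w^2,K\}\,dA .$$
The truncation changes the left side by $O(1/K)$, uniformly in $N$. Hence the norms converge.

The limits thus span an $(n+1)$-dimensional subspace of $\mathcal F$. By lower semicontinuity, the Rayleigh quotient on it is at most $L$. ∎

**Lemma B.7.** *For large $n$, $\lambda_n(\mathcal F)\ge6-C/n$, with $C$ an absolute constant.*

*Proof.* We give $n$ linear conditions under which the Rayleigh quotient is at least $6-C/n$.

*Step 1: reduction to octants.* The six triangles $v\Omega$, $v\in\mathfrak S_3$, form a larger triangle. It is the image of the octant $O=\{\xi\in\mathbb S^2:\xi\ge0\}$ under the map that projects $(\xi,0,\dots,0)$ to $V$ and normalizes. The linear part of this map has singular values $1,1,\sqrt{1-3/n}$. Working on $O$ therefore changes Rayleigh quotients by a factor $1+O(1/n)$. Below, norms on $O$ use normalized area.

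For $f\in\mathcal F$, define $F_w\in H^1(O)$ by $F_w(vx)=f_{wv}(x)$. Then $F_{wv}=F_w\circ v$ for $v\in\mathfrak S_3$. On the side $\xi_3=0$, $F_w$ depends only on $w(1)$ and $w(2)$. By symmetry, on $\xi_k=0$ it depends only on the two values $w(l)$ with $l\in\{1,2,3\}\setminus\{k\}$.

Split $F_w$ into its average over the permutations with the same triple $a=(w(1),w(2),w(3))$, plus a remainder. The splitting is orthogonal for both norm and energy. The remainder vanishes on $\partial O$. Its quotient is therefore at least $12$, the Dirichlet eigenvalue of $\xi_1\xi_2\xi_3$.

It remains to treat the averages $F_a$, indexed by triples of distinct elements. Put
$$\alpha(a)=\langle F_a,1\rangle,\qquad\beta_k(a)=\langle F_a,\sqrt3\,\xi_k\rangle .$$
With $a$ uniform, we require that $\mathbb E\alpha=0$ and that $\mathbb E[\beta_1\mid a_1=i]$ be independent of $i$. These are $n$ linear conditions. By symmetry, $\mathbb E[\beta_k\mid a_k=i]$ is then independent of $i$ for every $k$.

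*Step 2: an inequality on boxes.* Let $\mathcal B=\mathcal B_1\times\mathcal B_2\times\mathcal B_3$, where the $\mathcal B_k$ are disjoint subsets of $\{1,\dots,n\}$ of size $\lfloor n/3\rfloor$. Let $\mathsf E_k$ average over $a_k\in\mathcal B_k$. On $\mathcal B$, use the Hoeffding decomposition
$$F=\sum_{J\subseteq\{1,2,3\}}F^J,\qquad F^J=\prod_{k\in J}(I-\mathsf E_k)\prod_{k\notin J}\mathsf E_k\,F .$$
It is orthogonal for norm and energy, and $F^J$ vanishes on $\xi_k=0$ for $k\in J$.

Extend $F^J$ to $\mathbb S^2$, oddly in the coordinates in $J$ and evenly in the others. The only spherical harmonics of this parity with eigenvalue below $6$ are $1$ when $J=\varnothing$, and $\xi_k$ when $J=\{k\}$. Therefore
$$\mathbb E_{\mathcal B}\|\nabla F_a\|^2\ge6\,\mathbb E_{\mathcal B}\|F_a\|^2-6(\mathbb E_{\mathcal B}\alpha)^2-4\sum_{k=1}^3\operatorname{Var}_{\mathcal B}\big(\mathbb E_{\mathcal B}[\beta_k\mid a_k]\big).\tag{10}$$

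*Step 3: a sampling estimate.* Let $\varphi$ be a mean-zero function of $q$-tuples of distinct elements, where $q\le3$ and the ground set has size $n$ or $n-1$. Average it over a uniformly random product of $q$ disjoint sets of size $\lfloor n/3\rfloor$. We claim that this average has second moment $O(1/n)\,\mathbb E\varphi^2$.

The second moment is $\mathbb E\varphi(a)\varphi(a')$, with $a,a'$ drawn independently from the same random box. Compare this law with that of two independent uniform tuples, for which the expectation is zero.

Under both laws the tuples share an element with probability $O(1/n)$. Given this event, each tuple is uniform, so the event contributes $O(1/n)\,\mathbb E\varphi^2$. Given its complement, the two laws coincide. The claim follows.

*Step 4: averaging.* Average (10) over a uniformly random box. Apply Step 3 to $\alpha$. Conditionally on $a_k=i$, apply it also to $\beta_k-\mathbb E\beta_k$, which has conditional mean zero by our conditions. Since $|\alpha|,|\beta_k|\le\|F_a\|$, all negative terms in (10) have expectation $O(1/n)\,\mathbb E\|F_a\|^2$. ∎

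### B.6 Proof of Theorem 4.2

Fix a large $n=d+1$. By Lemmas B.6 and B.7, we can choose $N$ so that
$$\lambda_n(M_N)\ge6-(C+1)/n>2 .$$
Set $\mathcal M_d=M_N$.

By minimality, the $d$ coordinates are eigenfunctions with eigenvalue $2$. They are linearly independent, by irreducibility. Together with the constants, they account for all $n$ eigenvalues $\lambda_0,\dots,\lambda_{n-1}$. So they span the first nonconstant eigenspace, and $\lambda_{\rm nl}=\lambda_n(M_N)$.

The uniform measure is $W$-invariant, hence centered and isotropic. Since $|z|=1$ and $\Delta z=-2z=-2z^\perp$, the other two conditions of Definition 3.1 hold at scale $2$. ∎
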